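# The Critical Margin of Active Boosted Learning Is One Third

Claude

*Autonomous unpublished manuscript*

## Abstract

Boosting builds an accurate classifier from weak ones whose error is below 1/2. We ask how good the weak classifiers must be for boosting to preserve the label savings of active learning. The answer is error below 1/3, or equivalently margin above 1/3. This threshold is the same for every infinite negation complete class that can itself be learned from logarithmically many labels. At margin 1/3, some pools of $B$ examples require $B/2-1$ labels, even for votes of three weak classifiers. Above 1/3, a polynomial time algorithm recovers all labels of every pool from $O(\log B)$ queries in expectation, with no sparsity or connectivity assumption. We also determine the price of boosting. If the weak class has star number $s$, then its votes with a fixed margin in $(1/3,1)$ have star number $2^{O(s)}$, and decision stumps attain this bound. Finally, a bisection strategy needs only $O(d\log B)$ labels plus a term depending on $s$ alone, where $d$ is the VC dimension of the weak class.

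## 1 Introduction

An active learner is shown a pool of examples and pays for each label it requests. For simple classifiers, such as decision stumps, logarithmically many requests determine all the labels. [Trapeznikov et al., 2011] seek the same saving for weighted votes of such classifiers. Their algorithm, ActBoost, bisects the volume of the set of consistent weight vectors. They observe that shrinking this set need not improve generalization, and give a logarithmic label bound for sparse targets with a margin $\theta>0$. That bound assumes neighborliness, coherence and a regularity condition, and it concerns a query rule that enumerates all sparse supports.

We ask what the margin achieves by itself. *If the weak class can be learned from logarithmically many labels on every pool, for which margins is the same true of its votes?*

In passive learning any positive margin suffices. We show that active learning has a critical margin, and that it can only be $0$ or $1/3$. For every infinite negation complete class it is $1/3$. The number comes from three points on a line with alternating labels. Each threshold errs on at least one of them, so no vote of thresholds has margin above $1/3$ on all three. We prove that in every class this is the only obstruction. The transition is abrupt: one logarithmic bound holds for all $\theta>1/3$, and the cost at $\theta=1/3$ is linear in the size of the pool.

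The worst case label complexity of a class is governed by its star number [Hanneke & Yang, 2015], which builds on a lower bound argument of [Dasgupta, 2004]. Our main technical result is that boosting at a fixed margin above $1/3$ raises a star number $s$ to at most $2^{O(s)}$. This is tight up to the constant in the exponent. The bound does not involve the number of weak classifiers, which for stumps grows with the pool.

The corresponding question for the VC dimension was raised by [Alon et al., 2021]. There the sharp answer is $O(d/\theta^2)$ [da Cunha et al., 2026], with no critical margin. We know of no earlier bound on the star number of votes in terms of that of the weak class. Among active methods, Query-by-Boosting [Abe & Mamitsuka, 1998] has no label bound. The algorithm of [Gonen et al., 2013] for halfspaces with a margin competes with the best strategy for the given pool, which may itself query everything. [Kane et al., 2017] obtain exponential savings for halfspaces with a margin by adding comparison queries. We use labels only.

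The general bounds of [Hegedüs, 1995] and [Hanneke & Yang, 2015] multiply the logarithm by a factor that grows with the extended teaching dimension or the star number. For votes this factor can be exponential in $s$. We replace it by an additive term, and come within a factor of two of the information bound in the leading term.

The closest combinatorial work is [Atminas, 2017]. In our language, it cuts a sign matrix of bounded star number into threshold blocks, with a doubly exponential bound on their number. Our Lemma 1 is a Ramsey statement of the same kind, and Theorem 4 adapts a covering step from that paper. The singly exponential bound needs a different argument.

Section 2 sets up the problem and gives the algorithm. Section 3 states the general results, and Section 4 applies them to decision stumps.

## 2 Active Boosting with a Margin

Let $\mathcal H$ be a nonempty class of weak classifiers $h:\Omega\to\{-1,+1\}$, of VC dimension $d$. It is *negation complete* if $-h\in\mathcal H$ whenever $h\in\mathcal H$. A pool is a set $\mathcal X\subseteq\Omega$ of $B$ points, and $N$ is the number of distinct restrictions of $\mathcal H$ to $\mathcal X$.

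A *vote* is a finitely supported probability vector $q$ on $\mathcal H$. Its *margin* on a labeled example $(x,y)$ is $y\sum_h q_hh(x)$. For $\theta\in(0,1]$ and a labeled set $L$, the version space is

$$Q_\theta(L)=\Big\{q\ \Big|\ y\sum_h q_hh(x)\ge\theta\ \text{ for all }(x,y)\in L\Big\}.$$

We call $L$ *$\theta$-feasible* if $Q_\theta(L)\neq\emptyset$. By the minimax theorem, this means that under every weighting of $L$ some weak classifier has error at most $(1-\theta)/2$ [Freund & Schapire, 1996]. Margin $1/3$ thus corresponds to error $1/3$.

The learner is promised that the true labeling of the pool is $\theta$-feasible. Let $M_\theta(B)$ be the least $k$ such that every pool of at most $B$ points admits a randomized strategy that makes at most $k$ queries and recovers each $\theta$-feasible labeling with probability at least $1/2$.

**Stars:** A *$\theta$-star* is a set of distinct labeled points such that flipping any one label gives a $\theta$-feasible set. Subsets of $\theta$-stars are $\theta$-stars. Let $S_\theta$ be the supremum of their sizes, and put $s=S_1$.

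A set is $1$-feasible exactly when a single weak classifier fits it. So $s$ concerns the weak classifiers alone, and we call it the star number of $\mathcal H$. It satisfies $d\le s\le S_\theta$. [Hanneke & Yang, 2015] also require the unflipped labels to be realizable. This changes the value by at most one, as can be seen by deleting one point of the star.

**Algorithm 1** Active boosting with margin $\theta$

```
INPUT: pool X, margin θ, correctly labeled initial set L (possibly empty)
for each unlabeled x in X, in uniformly random order, do
    Y ← { y in {-1,+1} : L ∪ {(x,y)} is θ-feasible }    {two linear programs}
    if Y has one element then y ← that element else y ← label(x)
    L ← L ∪ {(x,y)}
end for
OUTPUT: the labeled pool L and any vote in Q_θ(L)
```

### 2.1 Comparison with ActBoost

ActBoost keeps every vote whose margins are nonnegative, and its error analysis restricts this set to the non-convex subset of sparse votes. Algorithm 1 instead writes the margin into the constraints. The version space remains a polyhedron, and the running time is polynomial in $B$ and $N$.

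The query rule is the classical one of [Cohn et al., 1994]. Our contribution is to determine when it saves labels. Our lower bounds apply to every strategy, including ActBoost.

## 3 Theory

We first locate the margins at which $S_\theta$ is finite, then bound it, and then convert the bounds into label complexity. The proofs are collected in the supplementary section.

### 3.1 The Critical Margin

A *ladder* is a sequence of points $x_1,\dots,x_n$ on which $\mathcal H$ realizes every sign pattern with at most one sign change. These are the patterns of stumps on a line.

**Lemma 1.** *For all integers $s\ge1$ and $n\ge2$ there is a number $R(s,n)$ with the following property. If $\mathcal H$ has star number at most $s$, then any $R(s,n)$ points contain a sequence $x_1,\dots,x_n$ such that:*

*(1) every $h\in\mathcal H$ changes sign at most once along the sequence;*

*(2) either the sequence is a ladder, or every $h\in\mathcal H$ is nondecreasing along it.*

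**Theorem 1.** *Every class $\mathcal H$ falls under exactly one of the following cases.*

*(1) If $s=\infty$, then $S_\theta=\infty$ for every $\theta$.*

*(2) If $s<\infty$ and there are arbitrarily long ladders, then $S_\theta=\infty$ for $\theta\le1/3$, while $S_\theta<2R(s,3)$ for every $\theta>1/3$.*

*(3) If $s<\infty$ and for some $n\ge2$ there is no ladder of length $n$, then $S_\theta<2R(s,n)$ for every $\theta>0$.*

*Every infinite negation complete class with $s<\infty$ falls under case (2).*

In case (2), votes of three weak classifiers already produce arbitrarily large stars. An example of case (3) is the class of increasing thresholds on a line, whose votes are again thresholds.

### 3.2 The Size of a Star

The number $R(s,3)$ comes from Ramsey's theorem and is very large. At any fixed margin above $1/3$, a single exponential suffices.

**Theorem 2.** *There is an absolute constant $C$ such that for every $\mathcal H$ and every $\theta=1/3+\delta$ with $0<\delta\le2/3$,*

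$$S_\theta\le\exp\big(C\,s\,\delta^{-2}\ln^2(1/\delta)\big).$$

Theorem 5 will show that the exponent must be linear in $s$ for every fixed $\theta<1$.

The proof concerns the sets on which the weak classifiers disagree with the labels of a star. Let $\mathcal F$ be a finite family of sets and $U$ a finite nonempty set of points. A *matching in $U$* consists of points $z_1,\dots,z_k\in U$ and sets $A_1,\dots,A_k\in\mathcal F$ such that $z_a\in A_b$ exactly when $a=b$.

When matchings are small, the points can be grouped so that a set which omits a point usually omits its whole group.

**Lemma 2.** *Suppose all matchings in $U$ have size at most $r$, where $r\ge1$. Let $\nu$ be a measure on $\mathcal F$ of mass at most $1$, and let $0<\epsilon\le1$. Then $U$ has a partition into at most $(e/\epsilon)^r$ cells such that, writing $U(j)$ for the cell of $j$,*

$$\frac1{|U|}\sum_{j\in U}\nu\{A\mid j\notin A,\ A\cap U(j)\ne\emptyset\}\le\epsilon .$$

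Now give each $i\in U$ a measure $\mu_i$ of mass at most $1$, supported on members of $\mathcal F$ that contain $i$. For points $i,j\in U$ and nonempty $I,J\subseteq U$, define

$$\Delta(i,j)=\mu_i\{A\mid j\notin A\}-\mu_i\{A\mid j\in A\},$$

$$\operatorname{adv}(I,J)=\frac1{|I||J|}\sum_{i\in I,\,j\in J}\big(\Delta(i,j)+\Delta(j,i)\big).$$

For intuition, let $U$ lie on a line and let $\mu_i$ be concentrated on the half-line $[i,\infty)$. Then $\Delta(i,j)+\Delta(j,i)=0$ for $i\ne j$. The next lemma says that a family with small matchings cannot do much better than this on all large pairs of sets.

**Lemma 3.** *Let $r\ge0$ and $0<\gamma\le1$. Put $\epsilon=\gamma/48$ and*

$$\phi(r,\gamma)=104\,r\,\epsilon^{-2}\ln^2(e/\epsilon).$$

*If all matchings in $U$ have size at most $r$, then there are $I,J\subseteq U$, each of size at least $e^{-\phi(r,\gamma)}|U|$, with $\operatorname{adv}(I,J)\le\gamma$.*

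The proof reweights the sets while keeping the total weight of every matching at most $r$. A positive advantage drives the weights up. Sets that become heavy can only form small matchings, so we set them aside and treat them by induction.

### 3.3 Label Complexity

The following bounds use standard arguments; see [Dasgupta, 2004, Hanneke & Yang, 2015, Hanneke, 2016]. We include proofs because a vote need not have a margin at unlabeled points, so our version spaces are not those of an ordinary class.

**Theorem 3.** *(1) $M_\theta(B)\ge\frac12\min\{S_\theta,B\}-1$.*

*(2) For every pool, every $\theta$-feasible labeling and every initial set, Algorithm 1 recovers all the labels. Its expected number of queries is at most $S_\theta(1+\ln B)$.*

*(3) Suppose the margin is only known to exceed $1/3$. If Algorithm 1 tests instead whether the best margin exceeds $1/3$, then (2) holds with $\sup_{\theta>1/3}S_\theta$ in place of $S_\theta$.*

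At a fixed margin above $1/3$, Algorithm 1 therefore uses $2^{O(s)}\log B$ labels. If we are willing to enumerate the feasible labelings, bisection removes $s$ from the coefficient of the logarithm.

**Theorem 4.** *Suppose $S_\theta\le S$ for an integer $S\ge1$, and let $\mathcal C$ be the set of $\theta$-feasible labelings of a pool. A deterministic strategy recovers every labeling in $\mathcal C$ with at most*

$$2\log_2|\mathcal C|+(2S)^{2S}$$

*queries.*

Every deterministic strategy needs $\log_2|\mathcal C|$ queries in the worst case. We can now answer the question of the introduction.

**Corollary 1.** *Let $\mathcal H$ be infinite and negation complete with $s<\infty$, and let $B\ge2$. Then*

$$M_\theta(B)\ge B/2-1\qquad\text{for }\theta\le1/3,$$

$$\log_2B\le M_\theta(B)\le C\,d\log B+c(s)\qquad\text{for }\theta>1/3,$$

*where $C$ is absolute and $c(s)$ depends only on $s$.*

**Generalization:** Since all labels are recovered exactly, any guarantee for boosting on the fully labeled pool carries over. Suppose the data distribution has margin $\theta>1/3$. A random pool of $O(d/\epsilon)$ points then suffices for error $\epsilon$ at constant confidence [Larsen & Ritzert, 2022]. The strategy of Theorem 4 labels this pool with $O(d\log(d/\epsilon))+c(s)$ queries.

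**Limitations:** The margin is required at every point of the pool. We do not claim that the dependence on $\delta$ in Theorem 2, or the additive term in Theorem 4, is optimal.

## 4 Decision Stumps

Stumps on $\mathbb R^D$ compare one coordinate with a threshold, in either direction. They are the weak classifiers in the experiments of [Trapeznikov et al., 2011].

**On a Line:** Three clusters with alternating labels, the data used in that paper to illustrate initialization bias, have best margin exactly $1/3$. They lie at the critical value.

Sparsity does not help at this value. Take $x_1<\dots<x_B$ and the nonconstant stumps on these points. Adjacent points differ on two stumps, so the pool is $2$-connected in the sense of that paper. Every stump takes opposite values at $x_1$ and $x_B$, so the coherence is zero (with $\operatorname{sgn}0=0$).

For $1<i<B$, average the three stumps that are positive exactly on $\{x_j\mid j\ge i\}$, on $\{x_j\mid j\le i\}$ and on $\{x_B\}$. This vote has margin $1/3$ and is positive exactly at $x_i$ and $x_B$. The argument of Theorem 3(1) shows that finding $i$ takes at least $B/2-2$ labels. Hence sparsity, a positive margin, neighborliness and coherence do not together give logarithmic label complexity. The bound of [Trapeznikov et al., 2011] assumes a regularity condition on volumes in addition to these.

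**In Higher Dimensions:** Stumps also show that Theorem 2 is tight in $s$.

**Theorem 5.** *Stumps on $\mathbb R^D$ have $s\le4D$ and, for every $\theta<1$,*

$$S_\theta\ge2^{(1-\theta)^2D/24-1}.$$

Thus $S_\theta=2^{\Theta(D)}$ for each fixed $\theta\in(1/3,1)$. By Theorem 3(1), some pools require exponentially many labels in $D$ even at margin $0.99$. In particular, the term $c(s)$ in Corollary 1 must be at least exponential.

## Supplementary Section

### Proof of Lemma 1

We use the standard device of passing to an indiscernible sequence. Let $k=\max\{s,n\}$ and order the given points arbitrarily. Color each increasing tuple of length at most $2k+2$ by the set of sign words that $\mathcal H$ realizes on it. Apply Ramsey's theorem once for each length. If $R(s,n)$ is large enough, we obtain a subsequence $Z$ of $4k+n$ points on which the color depends only on the length of the tuple.

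Call a word of length at most $2k+2$ *present* if it is realized on some, and hence on every, increasing tuple of $Z$ of that length. Subsequences of present words are present. Write $\bar u=-u$. For each sign $u$, two words are excluded.

(a) *The word $u^k\bar uu^k$ is not present.* Otherwise all words $u^a\bar uu^{k-a}$ with $0\le a\le k$ are present. Any $k+1$ points of $Z$, labeled $u$, then form a $1$-star of size greater than $s$.

(b) *The word $u^k\bar uu\bar u^k$ is not present.* Otherwise realize it by some $h$ on a tuple whose two middle entries have $2k$ points of $Z$ between them. On these $2k$ points, $h$ takes some value at least $k$ times. If that value is $u$, then $u^k\bar uu^k$ is present. If it is $\bar u$, then $\bar u^ku\bar u^k$ is present. Both contradict (a).

Let $x_1,\dots,x_n$ be the middle points of $Z$. Given $h$, fix a value $v$ that it takes at least $k$ times on the first $2k$ points, and such a value $v'$ for the last $2k$ points.

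Suppose $h(x_a)=u$ and $h(x_b)=\bar u$ with $a<b$. Then $v^ku\bar u(v')^k$ is present. By (a) we have $v\ne v'$, and by (b) we have $(v,v')\ne(\bar u,u)$. Hence $(v,v')=(u,\bar u)$. So $h$ cannot change sign in both directions, which proves (1).

Moreover, such a change makes $u^k\bar u^k$ present, and with it every word $u^a\bar u^{n-a}$. If changes in both directions occur within $\mathcal H$, the sequence is a ladder. Otherwise all $h$ are nondecreasing, after reversing the sequence if necessary. ∎

### Proof of Theorem 1

Case (1) follows from $S_\theta\ge s$.

In case (2), label all points of a ladder $-1$. For each $i$, average three weak classifiers: one positive on the ladder exactly at indices $j\ge i$, one positive exactly at $j\le i$, and one negative throughout. The average is $1/3$ at $x_i$ and $-1/3$ at the other points. So every ladder is a $\theta$-star for $\theta\le1/3$.

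Now take a $\theta$-star with $2R(s,3)$ points. At least half have the same label $y$, and among these Lemma 1 gives a sequence $x_1,x_2,x_3$. Its labeling $(y,-y,y)$ is $\theta$-feasible. Every weak classifier errs on at least one of these labels, so the three margins of any vote sum to at most $1$. Hence $\theta\le1/3$.

In case (3), a $\theta$-star with $2R(s,n)$ points would contain two equally labeled points with $h(x_1)\le h(x_2)$ for all $h$. Flipping one of their labels gives $(+1,-1)$. The two margins of any vote on this labeling sum to at most $0$, which contradicts $\theta>0$.

Finally, let $\mathcal H$ be infinite and negation complete with $s<\infty$. There are infinitely many points any two of which are distinguished by some $h$, since otherwise $\mathcal H$ would be finite. Apply Lemma 1 to $R(s,n)$ of them. If every $h$ were nondecreasing along the resulting sequence, negation completeness would make every $h$ constant on it. That is impossible, so the sequence is a ladder. ∎

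### Proof of Lemma 2

This is a sampling argument in the style of [Clarkson & Shor, 1989, Gärtner & Welzl, 2001]. Put $k=\lfloor r\rfloor$ and $n=\lfloor k/\epsilon\rfloor\ge k$. Make $\nu$ a probability measure by adding mass to the empty set, and draw $A_1,\dots,A_n$ independently from it. For $j\in U$ let

$$W_j=\bigcup_{l\le n:\ j\notin A_l}(A_l\cap U).$$

Partition $U$ according to the value of $W_j$.

In a minimal subfamily with union $W_j$, each set has a point of $U$ that belongs to none of the others. The subfamily thus forms a matching and has at most $k$ members. So the number of cells is at most

$$\sum_{a\le k}\binom na\le(en/k)^k\le(e/\epsilon)^r.$$

Fix $j$ and draw one more set $A_{n+1}$. Call an index $l\le n+1$ *essential* if $A_l$ omits $j$ and contains a point of $U$ that lies in no other sampled set omitting $j$. The essential sets form a matching. By symmetry, $n+1$ is essential with probability at most $k/(n+1)\le\epsilon$.

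Every $j'\in U(j)$ satisfies $j'\notin W_{j'}=W_j$. Hence, if $A_{n+1}$ omits $j$ and meets $U(j)$, then $n+1$ is essential. The average in the lemma therefore has expectation at most $\epsilon$, and some sample achieves the bound. ∎

### Proof of Lemma 3

We use induction on $\lfloor r\rfloor$, for all $\gamma$ at once. If $r<1$, no member of $\mathcal F$ meets $U$. Then every $\mu_i$ is zero and $I=J=U$ works.

Let $r\ge1$, write $\phi=\phi(r,\gamma)$, and suppose for a contradiction that

$$\operatorname{adv}(I,J)>\gamma\quad\text{whenever }|I|,|J|\ge e^{-\phi}|U|.\tag{1}$$

**Parameters:** Put

$$\lambda=\ln(e/\epsilon),\qquad\Lambda=\tfrac12e^{6\lambda},\qquad T=\lceil12\lambda/\epsilon^2\rceil,$$

$$r'=Tr/\Lambda,\qquad\phi'=\phi(r',\gamma/2),\qquad\kappa=\phi'+4r\lambda .$$

Since $\epsilon\le1/48$, we have $\lambda^2\le1/\epsilon$ and $T\le13\lambda/\epsilon^2$. Thus $T^2\le169\epsilon^{-5}$. Also $\Lambda\ge200\epsilon^{-6}$, so $T^2/\Lambda\le1/32$. In particular $\lfloor r'\rfloor<\lfloor r\rfloor$. From the definition of $\phi$ we get $\phi'\le16(T/\Lambda)\phi$, and therefore

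$$T\kappa\le16(T^2/\Lambda)\phi+52r\lambda^2/\epsilon^2\le\phi.\tag{2}$$

**Invariants:** We construct sets $U=U_0\supseteq U_1\supseteq\dots\supseteq U_T$ and weights $w_t:\mathcal F\to(0,2\Lambda)$, starting from $w_0\equiv1$. A set $A$ is *active* at time $t$ if $w_t(A)<\Lambda$, and *retired* otherwise. The weight of a retired set never changes again. All sets count as active at time $-1$. We maintain three properties.

(A) Every matching in $U_t$ whose sets were active at time $t-1$ has total $w_t$-weight at most $r$.

(B) $\int\ln w_t\,d\mu_i\ge t\epsilon^2/2$ for every $i\in U_t$.

(C) $|U_t|\ge e^{-t\kappa}|U|$.

These hold at $t=0$. At $t=T$ they give a contradiction. Indeed, $U_T$ is nonempty by (C), and for $i\in U_T$ the integral in (B) is at least $6\lambda$, although $\ln w_T<\ln(2\Lambda)=6\lambda$ everywhere. It remains to pass from $t<T$ to $t+1$.

**Step 1: Equalize the active mass.** Let $\mu_i^{\rm a}$ be the restriction of $\mu_i$ to the sets active at time $t$, and let $m_i$ be its mass. By pigeonhole there are $m\ge0$ and $U'\subseteq U_t$ with $|U'|\ge(\epsilon/2)|U_t|$ such that $m\le m_i\le m+\epsilon$ for all $i\in U'$.

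**Step 2: Neutralize the retired sets.** A set first retired at time $u\le t$ was active at time $u-1$ and has $w_u$-weight at least $\Lambda$. By (A) at time $u$, a matching in $U'\subseteq U_u$ contains at most $r/\Lambda$ such sets. Summing over $u$, matchings of retired sets in $U'$ have size at most $r'$.

Apply the induction hypothesis to $U'$, the retired sets and the measures $\mu_i-\mu_i^{\rm a}$, with parameter $\gamma/2$. It gives $I,J\subseteq U'$, each of size at least $e^{-\phi'}|U'|$, such that the retired sets contribute at most $\gamma/2$ to $\operatorname{adv}(I,J)$.

By (C) and (2), both sizes are at least $e^{-(t+1)\kappa}|U|\ge e^{-\phi}|U|$. So by (1), the active sets contribute more than $\gamma/2=24\epsilon$. Their contribution to $\Delta(i,j)$ is $2\mu_i^{\rm a}\{j\notin A\}-m_i$. For independent uniform $i\in I$ and $j\in J$, it follows that

$$\mathbb E\big[\mu_i^{\rm a}\{j\notin A\}+\mu_j^{\rm a}\{i\notin A\}\big]\ge m+12\epsilon.$$

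**Step 3: Pass from points to cells.** Let $K=(e/\epsilon)^r$. Apply Lemma 2 to $J$ with the measure $\mathbb E_{i\in I}\,\mu_i^{\rm a}$, and to $I$ with the measure $\mathbb E_{j\in J}\,\mu_j^{\rm a}$. We obtain partitions into at most $K$ cells each, such that

$$\mathbb E\big[\mu_i^{\rm a}\{A\cap J(j)=\emptyset\}+\mu_j^{\rm a}\{A\cap I(i)=\emptyset\}\big]\ge m+10\epsilon.$$

On each side, cells of relative size below $\epsilon/K$ hold at most an $\epsilon$ fraction of the points. The integrand is at most $2$, so pairs involving such a cell contribute at most $4\epsilon$.

For cells $I'$ and $J'$, let $\mathcal R_1$ be the active sets disjoint from $J'$, and $\mathcal R_2$ the active sets disjoint from $I'$. Put

$$\alpha_1=\mathbb E_{i\in I'}\,\mu_i(\mathcal R_1),\qquad\alpha_2=\mathbb E_{j\in J'}\,\mu_j(\mathcal R_2).$$

By averaging, we can choose $I'$ and $J'$, both of relative size at least $\epsilon/K$, with $\alpha_1+\alpha_2\ge m+6\epsilon$.

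**Step 4: Choose a side.** Let $b_1r$ be the largest $w_t$-weight of a matching in $I'$ with sets from $\mathcal R_1$. Define $b_2r$ in the same way from $J'$ and $\mathcal R_2$. Empty matchings are allowed.

The sets of either matching avoid the points of the other, so the union of the two is a matching in $U_t$. Its sets are active at time $t$, hence also at time $t-1$. By (A), $b_1+b_2\le1$. Therefore

$$(\alpha_1-mb_1)+(\alpha_2-mb_2)\ge6\epsilon.$$

By symmetry we may assume $\alpha_1\ge mb_1+3\epsilon$. Define

$$U_{t+1}=\{i\in I'\mid\mu_i(\mathcal R_1)\ge\alpha_1-\epsilon\}.$$

Since $\mu_i(\mathcal R_1)\le1$, we have $|U_{t+1}|\ge\epsilon|I'|$. Every $i\in U_{t+1}$ satisfies

$$\mu_i(\mathcal R_1)\ge mb_1+2\epsilon\ge m_ib_1+\epsilon.\tag{3}$$

**Step 5: Reweight.** We make a multiplicative update in the manner of [Littlestone & Warmuth, 1994]. For each active set $A$, let

$$w_{t+1}(A)=w_t(A)\,\frac{1+\epsilon\,\mathbb 1_{[A\in\mathcal R_1]}}{1+\epsilon b_1}.$$

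The new weights are below $2\Lambda$.

A matching of active sets in $U_{t+1}\subseteq I'$ has $w_t$-weight at most $r$, of which at most $b_1r$ comes from $\mathcal R_1$. Its new weight is at most $(r+\epsilon b_1r)/(1+\epsilon b_1)=r$. This proves (A).

For $i\in U_{t+1}$, inequality (3) and the bounds $x-x^2/2\le\ln(1+x)\le x$ give

$$\int\ln\frac{w_{t+1}}{w_t}\,d\mu_i=\mu_i(\mathcal R_1)\ln(1+\epsilon)-m_i\ln(1+\epsilon b_1)\ge\epsilon\big(\mu_i(\mathcal R_1)-m_ib_1\big)-\frac{\epsilon^2}2\ge\frac{\epsilon^2}2.$$

This proves (B). Finally,

$$\frac{|U_{t+1}|}{|U_t|}\ge\frac\epsilon2\cdot e^{-\phi'}\cdot\frac\epsilon K\cdot\epsilon\ge e^{-\phi'-r\lambda-3\lambda}\ge e^{-\kappa},$$

which proves (C). ∎

### Proof of Theorem 2

Assume $s<\infty$, and let $(x_i,y_i)$, $i\in U=\{1,\dots,n\}$, be a $\theta$-star. Let $\mathcal F$ consist of the sets $A_h=\{i\mid h(x_i)\ne y_i\}$ for $h\in\mathcal H$. The points of a matching form a $1$-star, so matchings have size at most $s$.

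Let $q^i$ be a vote with margin at least $\theta$ on the star with $y_i$ flipped. Let $\mu_i$ be the law of $A_h$ under $h\sim q^i$, restricted to the sets containing $i$. The margin at $x_i$ shows that $\mu_i$ has mass at least $(1+\theta)/2$. For $j\ne i$, the margin at $x_j$ shows that $\mu_i\{j\in A\}\le(1-\theta)/2$. Hence

$$\Delta(i,j)\ge\frac{1+\theta}2-(1-\theta)=\frac{3\delta}2\quad(i\ne j),\qquad\Delta(i,i)\ge-1.$$

Take $I,J$ from Lemma 3 with $r=s$ and $\gamma=\delta$. The fraction $p$ of diagonal pairs in $I\times J$ is at most $1/|I|\le e^{\phi(s,\delta)}/n$. On the other hand,

$$\delta\ge\operatorname{adv}(I,J)\ge3\delta(1-p)-2p\ge3\delta-4p,$$

so $p\ge\delta/2$. Thus $n\le(2/\delta)e^{\phi(s,\delta)}$. Since $s\ge1$ and $\delta\le2/3$, this is the stated bound. ∎

### Proof of Theorem 3

(1) Take as the pool a $\theta$-star with $n=\min\{S_\theta,B\}$ points, and flip one label chosen uniformly. By averaging, it suffices to consider a deterministic strategy with $k$ queries. Run it on the unflipped labels. If the flipped point is not among those queried in this run, the strategy sees the same answers and returns the same output. It therefore succeeds for at most $k+1$ of the $n$ targets, so $k+1\ge n/2$.

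(2) By induction, all labels in $L$ are correct, because the true label of the current point always belongs to $Y$.

Condition on the set $Z$ of the first $t$ points processed. Call $x\in Z$ *doubtful* if the true labeling of $Z$ and the initial set, with the label of $x$ flipped, is $\theta$-feasible. The doubtful points with their true labels form a $\theta$-star, so there are at most $S_\theta$ of them. The $t$-th point is uniform in $Z$, and it is queried exactly when it is doubtful. The expected number of queries is thus at most $\sum_{t\le B}S_\theta/t\le S_\theta(1+\ln B)$.

(3) The same argument applies. There are finitely many doubtful points, so they form a $\theta'$-star for a single $\theta'>1/3$. ∎

### Proof of Theorem 4

Let $V\subseteq\mathcal C$ be the set of labelings consistent with the answers so far. A point is *open* if the members of $V$ disagree on it.

For $P\subseteq\mathcal X$ and a sign $\sigma$, let $m_\sigma(V,P)$ be the largest $k$ for which there are $z_1,\dots,z_k\in P$ and $g_1,\dots,g_k\in V$ with $g_a(z_b)=\sigma$ exactly when $a=b$. These points, labeled $-\sigma$, form a $\theta$-star, so $m_\sigma\le S$. Call $m_++m_-$ the *rank* of $(V,P)$. It cannot increase when $V$ or $P$ shrinks, and it is at least $2$ if $P$ has an open point.

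We define a recursive procedure that leaves no open point in $P$, and call it on $P=\mathcal X$.

If $P$ has no open point, the call returns. Otherwise it plays a round. For each sign $\sigma$, let $P_\sigma$ be the set of open points of $P$ at which at most half of $V$ takes the value $\sigma$. Every open point of $P$ lies in $P_+$ or $P_-$. If $P_\sigma$ is nonempty, choose $x_\sigma\in P_\sigma$ at which the most members of $V$ take the value $\sigma$. Query the chosen points, and let $V'$ be the new consistent set.

If some $x_\sigma$ has label $\sigma$, then $|V'|\le|V|/2$, and the call repeats with $V'$. There are at most $\log_2|\mathcal C|$ such halving rounds over all calls.

Otherwise each $x_\sigma$ has label $-\sigma$. We now adapt the covering step of [Atminas, 2017, Lemma 2.10]. Let $P'_\sigma$ be the set of points of $P_\sigma$ that are still open, and let $z\in P'_\sigma$. Some member of $V'$ takes the value $\sigma$ at $z$ and $-\sigma$ at $x_\sigma$. By the choice of $x_\sigma$, there must then be a $g\in V$ with $g(x_\sigma)=\sigma$ and $g(z)=-\sigma$. So $P'_\sigma$ is covered by the pieces

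$$P_g=\{z\in P'_\sigma\mid g(z)=-\sigma\},\qquad g\in V,\ g(x_\sigma)=\sigma.$$

In a minimal subcover each piece has a point lying in no other piece. The subcover therefore has at most $m_{-\sigma}(V,P)\le S$ pieces.

Any configuration counted by $m_\sigma(V',P_g)$ can be extended by the point $x_\sigma$ and the labeling $g$. Indeed, $g$ equals $\sigma$ at $x_\sigma$ and $-\sigma$ on $P_g$, while all members of $V'$ equal $-\sigma$ at $x_\sigma$. Hence $(V',P_g)$ has smaller rank than $(V,P)$. The procedure calls itself on each of these at most $2S$ pieces in turn, and then returns.

The initial rank is at most $2S$, so calls that make queries have depth at most $2S-2$. There are at most $(2S)^{2S-1}$ of them, and each plays at most one round other than the halving rounds. A round costs at most two queries, so the total is at most $2\log_2|\mathcal C|+(2S)^{2S}$. ∎

### Proof of Corollary 1

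Case (2) of Theorem 1 applies. The bound for $\theta\le1/3$ follows from Theorem 3(1).

A ladder of $B$ points has at least $2B$ labelings that are $1$-feasible. A deterministic strategy with $k$ queries recovers at most $2^k$ of them. Averaging gives $M_\theta(B)\ge\log_2B$.

For the upper bound we use the following result of [da Cunha et al., 2026]: if $\mathcal H$ has VC dimension $d\ge1$, then any set of points all of whose labelings are $\theta$-feasible has size $O(d/\theta^2)$. For $\theta>1/3$, the class $\mathcal C$ thus has VC dimension $O(d)$, and Sauer's lemma gives $\log|\mathcal C|=O(d\log B)$. Apply Theorem 4 with $S=2R(s,3)$. ∎

### Proof of Theorem 5

The stumps form $2D$ chains under the pointwise order, one for each coordinate and direction. On a $1$-star, classifiers that realize two different flips are at Hamming distance $2$. Hamming distances add along a chain, so no chain contains three of these classifiers. Hence $s\le4D$.

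For the lower bound, put $\eta=(1-\theta)/2$, $m=\lceil2e/\eta\rceil\le6/\eta$ and $k=\lfloor D/m\rfloor$. We show that $S_\theta\ge2^{\eta k}$. This suffices because $\eta k\ge\eta^2D/6-1$. The case $k=0$ is trivial, so let $k\ge1$.

With $t=\lfloor\eta k\rfloor+1$, the fraction of words in $\{1,\dots,m\}^k$ that agree with a given word in more than $\eta k$ places is at most

$$\binom kt m^{-t}\le\Big(\frac{ek}{tm}\Big)^t\le2^{-\eta k}.$$

Greedy selection therefore gives at least $2^{\eta k}$ words, any two of which agree in at most $\eta k$ places.

Replace each letter by its indicator vector in $\{0,1\}^m$ and pad with zeros. Each word becomes a point of $\{0,1\}^D$ with exactly $k$ ones. Label all these points $-1$.

For any one of them, average the $k$ stumps that are positive when one of its nonzero coordinates exceeds $1/2$, one stump for each such coordinate. The average is $1$ at that point and at most $2\eta-1=-\theta$ at every other point. So the points form a $\theta$-star. ∎
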